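# Approximate Co-Sufficient Sampling under Contamination: A Sharp $\sqrt n$ Threshold in Smooth Parametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate co-sufficient sampling (aCSS) calibrates an arbitrary test statistic using copies that are nearly exchangeable with the data. One outlier can destroy this exchangeability, even when a trimmed estimator is used. We study outliers of arbitrary position and value, generated independently of the clean observations. For smooth parametric models with i.i.d. covariates, and given a robust pilot estimator, we construct copies whose distance to exchangeability vanishes uniformly over contaminations with $o(\sqrt n)$ outliers. With an efficient asymptotically linear statistic, they attain the optimal local power of an oracle that knows which observations are clean. The threshold is sharp: a sampler whose distance to exchangeability vanishes under order $\sqrt n$ outliers has only trivial local power. For the uniform null with $k\le\sqrt n$ outliers, one such sampler can retain full power against all Haar alternatives on $q$ intervals if and only if $k^2q=o(n)$. Beyond that point we determine the detection boundary up to a logarithmic factor.

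**Keywords**: Goodness-of-fit test; Approximate sufficiency; Exchangeability; Huber contamination; Conditional randomization test.

## 1 Introduction

Given data $D=(Z_i,X_i)_{i\le n}$ with $Z_i\in\mathcal Z\subseteq\mathbb R^p$ and $X_i\in\mathbb R$, consider the hypothesis that the pairs are i.i.d. and
$$H_0:\quad X_i\mid Z_i\sim f_\theta(\cdot\mid Z_i)\quad\text{for some }\theta\in\Theta\subseteq\mathbb R^d .$$
The law $\nu$ of $Z_i$ is unrestricted. A constant $Z$ gives classical goodness-of-fit testing, and a group label gives the Behrens–Fisher problem. If $Z$ contains a response $Y$ that does not enter $f_\theta$, we obtain the conditional randomization test (CRT) of Candès et al. (2018) with unknown parameters.

A *sampler* is a Markov kernel that turns $D$ into copies $\tilde D^{(1)},\dots,\tilde D^{(M)}$. Any statistic $T$ then gives
$$\mathrm{pval}_T=\frac1{M+1}\Big(1+\sum_{m=1}^M 1\{T(\tilde D^{(m)})\ge T(D)\}\Big).$$
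Let $\mathrm d_{\rm exch}$ be the total variation distance from the law of $(D,\tilde D^{(1)},\dots,\tilde D^{(M)})$ to the set of exchangeable laws. Then $\mathbb P(\mathrm{pval}_T\le\alpha)\le\alpha+\mathrm d_{\rm exch}$ for every $T$ and $\alpha$. Barber and Janson (2022) make this distance small by conditioning on a perturbed maximum likelihood estimator. Zhu and Barber (2023) add regularization, and Bhaduri et al. (2025) condition on posterior draws.

Xie and Huang (2025) brought contamination into this framework. They built aCSS on the maximum trimmed likelihood estimator and compared it numerically with an oracle that knows the outliers. Their validity theorem for this method assumes clean data, however. Their misspecification bound involves the total variation distance between the full-sample laws, which one outlier can raise to one. This leaves open whether copies can remain exchangeable under contamination, and at what cost in power.

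*Our contributions.* We answer both questions for outliers that are generated independently of the clean observations.

(1) We introduce *quota aCSS*, which keeps a fixed number of observations in each cell of a partition and redraws only the surplus. Under a smoothness condition and with a robust pilot estimator, its distance to exchangeability vanishes under $o(\sqrt n)$ arbitrary outliers, for any number of copies (Theorem 3.1). Outliers in the extreme tails do not count toward this budget, provided that the pilot stays accurate.

(2) If, in addition, the Fisher information is nonsingular, the method loses no local power (Theorem 4.1). The same copies attain the oracle power envelope in every fixed direction of departure, when used with the score statistic for that direction.

(3) No sampler with vanishing distance to exchangeability has local power once order $\sqrt n$ outliers are allowed. For a CRT sampler that ignores $Y$, one outlier already removes its local power against alternatives that change only the conditional dependence (Theorem 5.1).

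(4) For the uniform null and Haar alternatives, we determine how many directions one set of robust copies can serve (Theorem 5.2).

Robust tests for a chosen statistic go back to Huber (1965), and Rieder (1978) treats contamination at the $\sqrt n$ scale. Schrab and Kim (2025) protect permutation tests against adversarial corruption when the statistic has bounded sensitivity. Wang (2026) studies trimming in conformal prediction. Our aim differs in that the copies must serve every statistic. From aCSS we take the idea of holding the fitted component fixed. Passing between multinomial and Gaussian tables by jittering and rounding follows Carter (2002). The alternatives in Theorem 5.2 are the usual ones of Ingster and Suslina (2003) and Paninski (2008).

We write $P_\theta$ for the null law of one pair, $F_\theta(\cdot\mid z)$ for the conditional distribution function, and $\tilde D^{(0)}=D$. The standard normal distribution function is $\Phi$, and $\Phi(z_\alpha)=\alpha$. The notation $x\lesssim y$ means $x\le Cy$ for a constant $C$. All proofs are in the Appendix.

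## 2 aCSS with contaminated data

### 2.1 Review: contamination and trimming

**Definition 2.1 (Contamination).** A contamination of $P$ first generates a set $O\subseteq\{1,\dots,n\}$ and pairs $(Z_i,X_i)_{i\in O}$ in $\mathcal Z\times\mathbb R$, with any joint law. Given these, the other pairs are i.i.d. from $P$. Let $\mathcal C_k(P)$ be the resulting class of laws with $\mathbb E|O|\le k$.

This class contains the model of Huber (1964), in which the data are i.i.d. from $(1-k/n)P+(k/n)Q$ with $Q$ arbitrary. Exchangeability over either class limits how much of the data a sampler may change.

**Lemma 2.1.** Let $1\le k\le n$ be an integer, and run a sampler on $D\sim P^n$.

(i) Suppose $\mathrm d_{\rm exch}\le\delta$ throughout $\mathcal C_k(P)$. If $\Delta_m$ is the number of indices at which $\tilde D^{(m)}$ differs from $D$, then $\mathbb E\{1-(1-\Delta_m/n)^k\}\le2\delta$.

(ii) Suppose $P$ is atomless and $\mathrm d_{\rm exch}\le\delta$ throughout Huber's model. If $\Delta_m$ is the number of points of $D$ absent from $\tilde D^{(m)}$, then $\mathbb E\{1-(1-k/n)^{\Delta_m}\}\le2\delta$.

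In both cases, $\mathbb E\min(1,k\Delta_m/n)\le4\delta$.

Whenever its optimization succeeds, the trimmed method of Xie and Huang (2025) redraws all untrimmed observations from a density. With $k=1$, part (i) bounds its worst-case distance to exchangeability below by half the expected fraction redrawn. The difficulty is an outlier that looks ordinary, which trimming cannot find. A robust sampler must change very few observations, while still producing fresh fluctuations in the statistics of interest.

### 2.2 Quota sampling for a simple null

Suppose first that $\theta$ is known. Draw $U_i$ uniformly from $[F_\theta(X_i-\mid Z_i),F_\theta(X_i\mid Z_i)]$. For a clean observation, $U_i$ is uniform given $Z_i$, and $X_i=F_\theta^{-1}(U_i\mid Z_i)$.

Partition $\mathcal Z$ into *strata*, indexed by $a$, and $[0,1]$ into $B$ equal *bins*, indexed by $b$. Let $N_c$ count the observations in the cell $c=(a,b)$. Let $n_a$ be the row total and $\mu_c=n_a/B$. For $\gamma\in(0,1]$, call a row *regular* if $|N_c-\mu_c|\le\gamma\mu_c$ in each of its cells. The *quota* of a cell is $\kappa_c=\lceil(1-\gamma)\mu_c\rceil$.

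**Algorithm 1: Quota sampling.**

(i) *Release.* In each cell of each regular row, keep $\kappa_c$ observations chosen uniformly at random and release the rest. Keep all observations in the other rows.

(ii) *Redraw the table.* For each copy, replace each regular row by an equiprobable multinomial row $\tilde N$ with total $n_a$, conditioned to be regular.

(iii) *Refill.* Assign the released indices of each row to its cells uniformly at random, with $\tilde N_c-\kappa_c$ indices going to cell $c$. Draw $\tilde U_i$ uniformly in the assigned bin and set $\tilde X_i=F_\theta^{-1}(\tilde U_i\mid Z_i)$. Covariates and kept observations are unchanged.

**Theorem 2.2.** For every $M$ and every law in $\mathcal C_k(P_\theta)$, Algorithm 1 satisfies $\mathrm d_{\rm exch}\le2\gamma k$. If it is applied only to an independently chosen set of strata, each included with probability at most $\pi$, the bound is $2\pi\gamma k$.

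For a fixed partition with $\gamma\gg n^{-1/2}$ and clean data, all rows are regular with high probability. The whole table is then redrawn, although at most $\gamma n$ observations change. This is possible because the surplus over the quotas carries all the fluctuation of the table. A released subset chosen independently of the data would carry only a fraction $\gamma$ of its variance.

## 3 Quota aCSS and approximate validity

### 3.1 Sampling copies under a composite null

**Assumption 3.1 (Smoothness).** The set $\Theta$ is open, and the densities are positive with respect to a common measure. There are constants $K,r_0>0$ and scores $s_\theta(z,x)\in\mathbb R^d$ such that, for all $z\in\mathcal Z$ and all $\theta,\theta'\in\Theta$ with $\|\theta'-\theta\|\le r_0$,
$$\mathbb E_\theta\big(\|s_\theta\|^2\mid Z=z\big)\le K,\qquad \mathbb E_\theta\Big[\Big\{\frac{f_{\theta'}}{f_\theta}-1-(\theta'-\theta)^{\top}s_\theta\Big\}^2\,\Big|\,Z=z\Big]\le K\|\theta'-\theta\|^4 .$$

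With bounded regressors, this covers logistic regression. It also covers linear regression with Gaussian or Student errors whose scale is bounded away from zero. Components of $Z$ that do not enter $f_\theta$ may be unbounded.

The method has one tuning parameter, an integer $\omega\ge4$. Use at most $\omega$ strata, $\omega$ equal bins, and $\gamma=\omega^2/\sqrt n$. Compute an estimator $\hat\theta\in\Theta$ from a random pilot subsample of size $\lceil n/\omega\rceil$, and form the $U_i$ using $F_{\hat\theta}$.

We freeze the pilot and the observations in the two outer bins. We then freeze each stratum with fewer than $n/\omega^2$ remaining observations. The rest form a table $N$ with row totals $n_a$ and $\omega-2$ columns. Put $\mu_c=n_a/(\omega-2)$, and define regularity and quotas as before.

We next identify the component of the table that must be held fixed. Let $\sigma_b(z)$ be the average of $s_{\hat\theta}(z,F_{\hat\theta}^{-1}(u\mid z))$ over $u$ in bin $b$, minus its average over all inner bins. For $c=(a,b)$, let $\hat\sigma_c$ be the average of $\sigma_b(Z_i)$ over the $n_a$ observations in row $a$.

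Give the space of real tables with zero row sums the inner product $\sum_c x_cx'_c/\mu_c$, and let $\Xi$ denote a standard Gaussian vector in this space. Let $\Pi$ be the orthogonal projection onto
$$\{(\mu_c\,\tau^\top\hat\sigma_c)_c:\tau\in\mathbb R^d\}.$$
To *jitter* a table, add independent $\mathrm{Unif}(-1/2,1/2)$ variables to all but the last entry of each row. To *round* it, round those entries. In both cases, adjust the last entry to preserve the row total.

**Algorithm 2: Quota aCSS.**

(i) If some row of $N$ is not regular, return copies equal to $D$. Otherwise release observations as in Algorithm 1, and jitter $N$ to obtain $W$.

(ii) For each copy, draw
$$\tilde W=\mu+\Pi(W-\mu)+(I-\Pi)\Xi,$$
repeating with a new $\Xi$ until every row of the rounded table $\tilde N$ is regular.

(iii) Refill as in Algorithm 1, using $F_{\hat\theta}$.

### 3.2 Approximate validity

Let $\theta_0$ be the true parameter. Call an outlier $(z,x)$ *gross* if $F_{\theta_0}(x\mid z)<1/(2\omega)$ or $F_{\theta_0}(x-\mid z)>1-1/(2\omega)$. Let $k_{\rm in}$ be the expected number of outliers that are not gross.

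**Theorem 3.1.** Suppose Assumption 3.1 holds and $4\le\omega\le n^{1/16}$. For every $\theta_0$, $\nu$ and $M$, and every contamination of $P_{\theta_0}$, Algorithm 2 satisfies
$$\mathrm d_{\rm exch}\le C\omega^2\Big(\frac{k_{\rm in}}{\sqrt n}+n^{-1/4}\Big)+Ce^{-\omega/C}+\mathbb P\Big(\|\hat\theta-\theta_0\|>\frac{\omega}{\sqrt n}\Big),$$
where $C$ depends only on $K$, $r_0$ and $d$. The same bound holds for the excess Type-I error of every statistic at every level.

Suppose that $k=o(\sqrt n)$. Suppose also that the pilot estimator, applied to $m$ observations with $k$ expected outliers, has error $O_p(m^{-1/2}+k/m)$ uniformly over the contamination. Medians and median absolute deviations have this property in Gaussian location-scale models. If $\omega\to\infty$ slowly enough that $k\omega^2/\sqrt n\to0$, then $\mathrm d_{\rm exch}\to0$ uniformly over $\mathcal C_k(P_{\theta_0})$.

Gross outliers enter the bound only through its last term, so they may be as numerous as the pilot estimator can tolerate.

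## 4 Power analysis

Fix $P=P_{\theta_0}$, and take norms and inner products of functions in $L^2(P)$. For $t\in L^2(P)$, put $t^\circ=t-\mathbb E(t\mid Z)$. Let $t^\perp$ be the residual of $t^\circ$ after projection on the coordinates of $s_{\theta_0}$, and define
$$\mathbb G_nt(D)=n^{-1/2}\sum_{i\notin O}t^\circ(Z_i,X_i).$$
A *local alternative with score* $g$, where $\mathbb E(g\mid Z)=0$, is a sequence $P_n$ satisfying
$$\int\big\{\sqrt n\,(\mathrm dP_n^{1/2}-\mathrm dP^{1/2})-\tfrac12g\,\mathrm dP^{1/2}\big\}^2\to0 .$$
In this section the same contamination mechanism is applied to $P$ and to $P_n$. It may vary with $n$.

**Assumption 4.1.**

(i) The matrix $\mathbb E(s_{\theta_0}s_{\theta_0}^\top)$ is nonsingular.

(ii) We have $\omega\to\infty$ and $\omega\le n^{1/16}$. The strata meeting any fixed bounded set have maximal diameter tending to zero.

(iii) We have $k_{\rm in}\omega^2/\sqrt n\to0$, and the clean fraction $1-|O|/n$ tends in probability to some $\phi\in(0,1]$.

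(iv) Under the contaminated null, $\mathbb P(\|\hat\theta-\theta_0\|>\omega/\sqrt n)\to0$.

In the setting described after Theorem 3.1, parts (iii) and (iv) hold with $\phi=1$.

**Theorem 4.1.** Suppose Assumptions 3.1 and 4.1 hold, and use Algorithm 2.

(i) Fix $M$ and $t_1,\dots,t_J\in L^2(P)$. Under the contaminated null,
$$\big(\mathbb G_nt_j(\tilde D^{(m)})\big)_{j\le J,\,0\le m\le M}\ \Rightarrow\ \big(\zeta_j+\xi_j^{(m)}\big)_{j\le J,\,0\le m\le M}.$$
Here $\zeta,\xi^{(0)},\dots,\xi^{(M)}$ are independent centered Gaussian vectors, and $\mathrm{Cov}(\xi^{(m)}_j,\xi^{(m)}_l)=\phi\langle t_j^\perp,t_l^\perp\rangle$.

(ii) Suppose $T_n=\mathbb G_nt+c_n+o_p(1)$ under the contaminated null, where $t^\perp\ne0$ and $c_n$ is any function of the covariates, $O$ and the outliers. If $M\to\infty$, then under a contaminated local alternative with score $g$,
$$\mathbb P(\mathrm{pval}_{T_n}\le\alpha)\to\Phi\Big(\sqrt\phi\,\frac{\langle t^\perp,g\rangle}{\|t^\perp\|}-z_{1-\alpha}\Big).$$

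We note three consequences.

(1) *Oracle power.* If $g^\perp\neq0$, the choice $t=g$ gives power $\Phi(\sqrt\phi\|g^\perp\|-z_{1-\alpha})$. No test with asymptotic level $\alpha$ along all sequences $\theta_0+u/\sqrt n$ does better, even if it is told $O$. This is the Neyman–Pearson bound against the null sequence with $u^\top s_{\theta_0}=g-g^\perp$; see van der Vaart (1998, Chapter 15).

(2) *The statistic need not be robust.* The plain sum $n^{-1/2}\sum_{i\le n}t(Z_i,X_i)$ satisfies the condition in (ii), however large the outliers are. With high probability they appear unchanged in every copy, and so cancel from the comparison.

(3) *The Behrens–Fisher problem.* Take i.i.d. group labels, variances bounded away from zero, and $o(\sqrt n)$ arbitrary outliers. The influence function of the difference in sample means is proportional to the efficient score. This statistic therefore attains the local power of the oracle Welch test. Theorem 4.1 thus reaches, asymptotically, the oracle benchmark in the contamination experiment of Xie and Huang (2025).

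## 5 Limits of exchangeable sampling under contamination

The lower bounds in this section allow any $M=M_n$ and any statistics. Exchangeability is required under contamination, but power is measured on clean data. Fix $\alpha\in(0,1)$.

### 5.1 The number of outliers

**Theorem 5.1.** Let $P$ be any law. Suppose a sequence of samplers has $\mathrm d_{\rm exch}\le\delta_n$ throughout $\mathcal C_k(P)$, where $k=k_n\geq1$.

(i) If $\delta_n\max(1,\sqrt n/k)\to0$, then the power against every local alternative is at most $\alpha+o(1)$. For atomless $P$, it suffices to assume the bound on $\mathrm d_{\rm exch}$ in Huber's model.

(ii) Suppose $Z=(Z',Y)$, with $X$ and $Y$ conditionally independent given $Z'$ under $P$. Suppose the samplers keep $Z$ and generate $\tilde X$ from $(X,Z')$ alone. Let $g$ be bounded, with $\mathbb E(g\mid Z)=0$ and $\mathbb E\{g(z',Y,x)\mid Z'=z'\}=0$ for all $z',x$. If $\delta_n\to0$, then the power against $(1+g/\sqrt n)P$ is at most $\alpha+o(1)$, even when $k=1$.

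Part (i) shows that the condition $k=o(\sqrt n)$ in Section 3 is sharp. At $k\asymp\sqrt n$, tests calibrated for a single statistic can still have nontrivial local power (Rieder, 1978), whereas asymptotically exchangeable copies cannot. Part (ii) explains why, in a robust CRT, the strata must involve the response.

### 5.2 The number of directions

Theorem 4.1 concerns fixed directions. We now let the alternatives become finer with $n$.

Let $P=\mathrm{Unif}[0,1]$ and split $[0,1]$ into $q$ equal intervals. Let $\psi_j$ equal $1$ and $-1$ on the two halves of interval $j$, and $0$ elsewhere. For $v\in\{\pm1\}^q$, the *Haar alternative* $P_v$ has density
$$1+\frac h{\sqrt n}\sum_{j=1}^qv_j\psi_j .$$
The statistic may depend on $v$. The sampler may depend on $n,k,q,h$, but not on $v$. Call a sequence of samplers *valid* if $\mathrm d_{\rm exch}\to0$ uniformly over $\mathcal C_k(P)$.

**Theorem 5.2.** Let $1\le k\le\sqrt n$, $1\le q\le n$, and $\lambda=k\sqrt{q/n}$.

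(i) If $\lambda\to0$, $h>0$ is fixed and $M\to\infty$, then some valid sampler has power tending to $\Phi(h-z_{1-\alpha})$, uniformly in $v$.

(ii) If $\lambda$ is bounded away from zero and $h^2\log(e+\lambda)=O(\lambda)$, then every valid sampler has average power over $v$ at most $\alpha+o(1)$. Validity in Huber's model suffices.

(iii) If $\lambda\to\infty$, $h^2/\lambda\to\infty$, $h^2\le q$ and $M\to\infty$, then some valid sampler has power tending to one, uniformly in $v$.

Part (ii) includes every fixed $h$. Local power therefore falls from optimal to trivial when $k^2q$ reaches order $n$. Beyond that point, the detectable amplitude $h/\sqrt n$ is $(k/n)^{1/2}(q/n)^{1/4}$, up to a factor $\sqrt{\log\lambda}$.

## 6 Discussion

In smooth parametric models with a robust pilot, exchangeable resampling tolerates $o(\sqrt n)$ arbitrary outliers with no first-order loss of power. Since such outliers cannot in general be identified, the sampler protects itself by leaving almost all of the data in place.

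Several questions remain. Our results do not cover an adversary who sees the clean observations before choosing the outliers. The term $n^{-1/4}$ in Theorem 3.1 comes from using the pilot estimate within cells, and we do not know whether it is necessary. We have also not optimized the tuning or studied it in small samples.

# Appendix

Appendix A proves the results on quota sampling, and Appendix B proves the remaining results. We repeatedly use the fact that mixtures of exchangeable laws are exchangeable, so conditional bounds on $\mathrm d_{\rm exch}$ may be averaged.

## A Proofs for quota sampling

### A.1 Proof of Theorem 2.2

Condition on the covariates, $O$, the outliers and the chosen strata. Let $H$ record which rows are regular, the released set $S$, and $(U_i,X_i)_{i\notin S}$. Suppose $S\cap O=\emptyset$, an event determined by $H$.

Consider a regular row with $r$ released indices. Their $U_i$ are a priori independent uniforms. Given the data, the probability of selecting this released set is $\prod_c\binom{N_c}{\kappa_c}^{-1}$. There are $r!/\prod_c(N_c-\kappa_c)!$ assignments of released indices to bins that produce $N$. Hence, on regular rows,
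$$\mathbb P(N\mid H)\propto\prod_c\frac1{(N_c-\kappa_c)!}\binom{N_c}{\kappa_c}^{-1}\propto\prod_c\frac1{N_c!}.$$
Given $N$ and $H$, the assignment and the positions within bins are uniform. Different rows are independent. Steps (ii) and (iii) therefore draw from the exact conditional law of $D$ given $H$.

Replacing all copies by $D$ when $S\cap O\ne\emptyset$ thus gives an exchangeable tuple. Whatever the data, an observation in a chosen stratum is released with probability at most $1-(1-\gamma)/(1+\gamma)\le2\gamma$. A union bound over $O$ proves both claims. ∎

### A.2 Proof of Theorem 3.1

We change the joint law of the data and copies in small steps until it is exactly exchangeable.

**Step 1: Conditioning and basic estimates.**

Put $\eta=\omega/\sqrt n$ and $\tau=\theta_0-\hat\theta$. Condition on the pilot, $O$ and the outliers, and suppose $\|\tau\|\le\eta$. In this proof, $k$ is the realized number of outliers that are not gross. The desired bound is affine in $k$, so we may average over it at the end. By enlarging $C$, we may assume that $\omega$ is large and $k\le\sqrt n/\omega^2$.

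For a clean observation outside the pilot, $U$ given $Z=z$ has density $L(z,u)$. This is $f_{\theta_0}/f_{\hat\theta}$ evaluated at $F^{-1}_{\hat\theta}(u\mid z)$. Let $s(z,u)$ be $s_{\hat\theta}$ evaluated at the same point. Assumption 3.1 gives, uniformly in $z$,
$$\int_0^1\|s\|^2\,\mathrm du\lesssim1,\qquad\int_0^1(L-1)^2\,\mathrm du\lesssim\eta^2,\qquad\int_0^1(L-1-\tau^\top s)^2\,\mathrm du\lesssim\eta^4.\tag{A.1}$$
In particular, $\sup|F_{\theta_0}-F_{\hat\theta}|\lesssim\eta$, so every gross outlier falls in an outer bin.

Condition further on the $U_i$ of the outliers, the stratum of every observation, and the indices and values of all frozen observations. Let $o_c$ count the outliers in cell $c$, so that $\sum_co_c\le k$. The clean observations in row $a$ are now independent, with law proportional to $L(z,u)\nu_a(\mathrm dz)\,\mathrm du$ on the inner bins. Here $\nu_a$ is $\nu$ conditioned on stratum $a$.

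Write $\operatorname{av}$ for an average over the cells of one row. For $c=(a,b)$, define
$$Q_c=\nu_a\otimes\mathrm{Unif}(\text{bin }b),\qquad\ell_c=\int L\,\mathrm dQ_c,\qquad P_c=\frac L{\ell_c}Q_c,\qquad p_c=\frac{\ell_c}{\operatorname{av}\ell},\qquad\bar\sigma_c=\int\sigma_b\,\mathrm d\nu_a .$$
A clean observation in row $a$ falls in cell $c$ with probability $p_c/(\omega-2)$, and then has law $P_c$. By (A.1) and Jensen's inequality, $|\ell_c-1|\lesssim\sqrt\omega\,\eta$ and
$$\operatorname{av}(p_c-1)^2\lesssim\eta^2,\qquad\operatorname{av}|p_c-1-\tau^\top\bar\sigma_c|\lesssim\eta^2,\qquad\operatorname{av}\chi^2(P_c\,\|\,Q_c)\lesssim\eta^2.\tag{A.2}$$
Also, $\operatorname{av}\|\sigma_b(z)\|^2\lesssim1$ for every $z$. Therefore
$$|p_c-1|+|\tau^\top\hat\sigma_c|\lesssim\sqrt\omega\,\eta=\gamma/\sqrt\omega.\tag{A.3}$$

The clean covariates in row $a$ have density $1+O(\eta)$ with respect to $\nu_a$. Adding the squared bias, the variance and the effect of the outliers gives
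$$\mathbb E\operatorname{av}\|\hat\sigma_c-\bar\sigma_c\|^2\lesssim\eta^2+1/n_a+k^2/n_a^2\lesssim\eta^2.\tag{A.4}$$
Consequently,
$$\mathcal E:=\sum_c\mu_c\,|p_c-1-\tau^\top\hat\sigma_c|\qquad\text{satisfies}\qquad\mathbb E\,\mathcal E\lesssim n\eta^2=\omega^2.\tag{A.5}$$

**Step 2: Condition on regularity and release only clean observations.**

Since $\mu_c\ge n/\omega^3$, we have $k\le\gamma\mu_c/\omega$ and $\gamma^2\mu_c\ge\omega$. By (A.3), $|\mathbb EN_c-\mu_c|\le\gamma\mu_c/2$. Bernstein's inequality and a union bound over at most $\omega^2$ cells show that all rows are regular except with probability $Ce^{-\omega/C}$. Condition on regularity, at this cost in total variation.

Next, choose the $N_c-\kappa_c$ released observations uniformly among the clean observations of cell $c$. This is possible because $o_c\le\kappa_c$. It is the original rule conditioned on releasing no outlier, so the change costs at most $2\gamma k$.

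Each clean index in row $a$ now has a type $(b,\text{kept})$ or $(b,\text{released})$. Given $N$, these types are uniformly arranged, with counts $\kappa_c-o_c$ and $N_c-\kappa_c$. If we merge the released types of a row, the resulting counts do not depend on $N$. It follows that the released set and the kept observations are jointly independent of $N$. Given these and $N$, the bins of the released indices are uniformly arranged.

**Step 3: Flatten the released observations.**

Draw the pair $(Z_i,U_i)$ of each released observation from $Q_c$ instead of $P_c$. At most $2\gamma\mu_c$ observations are released from cell $c$. By (A.2) and Pinsker's inequality, the cost is $O(\eta\sqrt{n\gamma})=O(\omega^2n^{-1/4})$.

Under $Q_c$, the law of $Z_i$ does not depend on the bin. Let $H$ consist of everything conditioned on in Step 1, all covariates, the released set and the kept observations. Then $H$ is independent of $W$, conditionally on the variables of Step 1. Moreover, given $(H,W)$, the data are generated by exactly the refill rule used for the copies.

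**Step 4: Replace the table by a Gaussian table.**

On regular tables, $\mathbb P(N)\propto\prod_cp_c^{N_c}/(N_c-o_c)!$. For $|x|\le\gamma\mu_c$, Stirling's expansion of the digamma function gives
$$\frac{\mathrm d}{\mathrm dx}\log\Gamma(\mu_c+x-o_c+1)=\log\mu_c+\frac{x-o_c}{\mu_c}+O(\gamma^2+1/\mu_c).$$
Integrate up to $x_c=N_c-\mu_c$. The terms $x_c\log\mu_c$ sum to zero in each row, so
$$\log\mathbb P(N)=\text{const}-\sum_c\frac{x_c^2}{2\mu_c}+\sum_cx_c\log p_c+O(\gamma k+n\gamma^3+\omega^2\gamma).$$
By (A.2), replacing $\log p_c$ by $\tau^\top\hat\sigma_c$ changes the right side by $O\{\gamma(\mathcal E+\omega^2)\}$. The jitter has $\ell_1$ norm at most $\omega^2$. By (A.3), replacing $x_c$ by $W_c-\mu_c$ then changes it by $O(\omega^2\gamma)$.

Let $\Gamma_H$ be the law of
$$\mu+(\mu_c\tau^\top\hat\sigma_c)_c+\Xi,\tag{A.6}$$
conditioned on its rounding being regular. The log ratio of the density of $W$ to that of $\Gamma_H$ is a constant plus an error that is uniformly $O(\gamma k+\omega^6/\sqrt n+\gamma\mathcal E)$.

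By (A.5), replacing the conditional law of $W$ by $\Gamma_H$ costs $O(\gamma k+\omega^6/\sqrt n)$, plus a multiple of the earlier costs. The latter accounts for evaluating $\mathbb E\min(1,\gamma\mathcal E)$ under the modified law.

**Step 5: Exchangeability.**

Call the resulting law the *ideal model*. The shift in (A.6) lies in the range of $\Pi$. Step (ii) of Algorithm 2 therefore draws exactly from the conditional law of $W$ given $H$ and $\Pi(W-\mu)$. Given these variables, the data and the copies, each paired with its table, are i.i.d.

Finally, $\omega^6/\sqrt n\le\omega^2n^{-1/4}$. Adding the costs proves the theorem. ∎

### A.3 Proof of Theorem 4.1

We keep the notation of Section A.2. Under the null, the actual and ideal models are at total variation distance $o(1)$. In the ideal model, the data and copies have the same law given $H$. Hence any function of $H$, a dataset and its table that is small in probability for the data is also small for each copy. We call this the *transfer property*.

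Since $\mathbb E\{\mathbb G_nt(D)\}^2\le\|t\|^2$, the transfer property lets us assume in (i) that the $t_j$ are bounded. Let $t$ be one of them.

**Step 1: Reduce to a linear function of the table.**

We first show that conditional expectation on the cells, including frozen cells, approximates any fixed function in $L^2(P)$. Let $U^0$ be the transform based on $F_{\theta_0}$, using the same randomization as $U$. Then $|U-U^0|\lesssim\eta$. Any function in $L^2(P)$ is a function of $(Z,U^0)$, and can be approximated by a continuous function of compact support. By Assumption 4.1(ii), the oscillation of the latter within cells tends uniformly to zero. This proves the claim.

Set
$$\tilde t_c=\mathbb E(t^\circ\mid\text{cell }c)-\mathbb E(t^\circ\mid\text{stratum }a,\text{ inner bins})$$
on inner cells, and $\tilde t_c=0$ on outer cells. The outer bins have probability $O(1/\omega)$ in each stratum, so $\tilde t\to t^\circ$ in $L^2$. Also, $\tilde t$ is bounded and $\operatorname{av}(p_c\tilde t_c)=0$ in each row.

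Define $\Lambda(x)=n^{-1/2}\sum_cx_c\tilde t_c$, summing over the table. The pilot and the frozen strata contribute centered sums of variance $O(1/\omega)$. The outliers in the table contribute $O(k/\sqrt n)$. Thus $\mathbb G_nt(D)=\Lambda(N)+o_p(1)$. Jittering changes $\Lambda$ by $O(\omega^2/\sqrt n)$. By the transfer property, with $\tilde W^{(0)}=W$,
$$\mathbb G_nt(\tilde D^{(m)})=\Lambda(\tilde W^{(m)})+o_p(1),\qquad0\le m\le M.\tag{A.7}$$

**Step 2: Identify the Gaussian limit.**

By (A.3) and $\gamma^2\mu_c\ge\omega$, the rounding of (A.6) is regular with probability tending to one. Up to an error $o(1)$ in total variation, we may therefore write
$$\tilde W^{(m)}=\mu+(\mu_c\tau^\top\hat\sigma_c)_c+\Pi\Xi_0+(I-\Pi)\Xi_m,\qquad0\le m\le M,\tag{A.8}$$
where the $\Xi_m$ are independent of each other and of $H$. Since $\sum_c\mu_cp_c\tilde t_c=0$, the first two terms contribute $O(\mathcal E/\sqrt n)=o_p(1)$ to $\Lambda$.

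It remains to compute covariances. Binomial concentration and (A.3) give $\mu_c/n=\{\phi+o_p(1)\}P(\text{cell }c)$ uniformly over the table. The cells outside the table have total probability $o_p(1)$.

For a coordinate vector $e_j$, expand the difference between the cell probabilities at $\theta_0+\eta e_j$ and at $\theta_0$. By Assumption 3.1, we may expand either around $\hat\theta$ or around $\theta_0$. Comparing the two expansions gives
$$\int s\,\mathrm dQ_c=\ell_c\,\mathbb E(s_{\theta_0}\mid\text{cell }c)+O(\eta)$$
in mean square over each row. The centering in the definition of $\sigma_b$ is $O(\omega^{-1/2})$, because $\int_0^1 s\,\mathrm du=0$. Together with (A.4) and Step 1, this shows that the cell function $\hat\sigma$ tends to $s_{\theta_0}$ in $L^2$, in probability.

On tables with zero row sums, $\Lambda$ is the inner product with $n^{-1/2}\mu_c(\tilde t_c-\operatorname{av}\tilde t)$, where $\operatorname{av}\tilde t=O(\eta)$. Consider these vectors for $t_1,\dots,t_J$, together with the $d$ coordinate vectors of $n^{-1/2}\mu_c\hat\sigma_c$. Their Gram matrix tends in probability to $\phi$ times the Gram matrix of $(t_1^\circ,\dots,t_J^\circ,s_{\theta_0})$. The score block is nonsingular, so the projections converge as well. Equations (A.7) and (A.8) now give (i).

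**Step 3: Compute the power.**

By the transfer property, $T_n(\tilde D^{(m)})=\mathbb G_nt(\tilde D^{(m)})+c_n+o_p(1)$, with the same $c_n$ for every $m$. The sampler is the same kernel under both hypotheses. The log likelihood ratio of the whole tuple is therefore $\mathbb G_ng(D)-\phi\|g\|^2/2+o_p(1)$.

Apply (i) to $(t,g)$ and use Le Cam's third lemma. Under the alternative, any finite collection of the differences $T_n(\tilde D^{(m)})-T_n(D)$ converges to
$$\sqrt\phi\,\|t^\perp\|\,(G_m-G_0-\vartheta),\qquad\vartheta=\sqrt\phi\,\langle t^\perp,g\rangle/\|t^\perp\|,$$
where the $G_m$ are independent standard normal variables.

The copies are i.i.d. given the data and the randomness shared by all copies. Let $p_n$ be the corresponding conditional probability that $T_n(\tilde D^{(1)})\ge T_n(D)$. Its $j$th moment is the probability that this inequality holds for $j$ copies. Convergence of moments gives $p_n\Rightarrow1-\Phi(G_0+\vartheta)$. Since $M\to\infty$, we have $\mathrm{pval}_{T_n}-p_n\to0$ in probability, and (ii) follows. ∎

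## B Proofs of the limits

### B.1 Proof of Lemma 2.1

(i) Fix a set $O$ of size $k$ and values for its observations. The data take these values with probability one. An exchangeable tuple within distance $\delta$ takes them with probability at least $1-\delta$ in each component. Hence $\tilde D^{(m)}$ takes them with probability at least $1-2\delta$.

Now choose $O$ uniformly and its values i.i.d. from $P$. Then $D\sim P^n$, and $O$ is independent of the data and copies. Given these, $O$ misses all changed indices with probability at most $(1-\Delta_m/n)^k$. This proves (i).

(ii) Let $Q$ be the empirical law of $J$ independent draws from $P$. Generate the data by marking each index with probability $k/n$ and drawing the marked observations from $Q$. Let $c(D)$ be the number of distinct atoms of $Q$ in $D$.

Unused atoms are independent of everything the sampler sees. Since $P$ is atomless, $c(\tilde D^{(m)})\le c(D)$ almost surely. Approximate exchangeability given $Q$ then yields $\mathbb P\{c(\tilde D^{(m)})<c(D)\}\le2\delta$.

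Except with probability $n^2/J$, no atom is used twice. On that event, the data have law $P^n$ and are independent of the marks. The strict inequality holds whenever a marked point is absent from the copy. Letting $J\to\infty$ proves (ii).

The last claim follows from $1-x\le e^{-x}$ and $1-e^{-x}\ge\min(1,x)/2$. ∎

### B.2 A bound on power

**Lemma B.1.** Suppose $\mathrm d_{\rm exch}\le\delta$ under $P^n$. Let $L_v$ be likelihood ratios with respect to $P^n$, and let $\varpi$ be a prior on $v$. Define
$$\bar L=\int L_v\,\mathrm d\varpi,\qquad J_m=\int|L_v(\tilde D^{(m)})-L_v(D)|\,\mathrm d\varpi .$$
For any statistics $T_v$ and any $A>0$, the average power is at most
$$\alpha+\frac{\mathbb E\bar L(D)^2}{A}+2A\delta+\max_m\mathbb E\min(A,J_m),$$
where the expectations are under $P^n$.

*Proof.* Let $I_{v,m}$ indicate rejection when $\tilde D^{(m)}$ is treated as the data and the other $M$ datasets as its copies. Deterministically, $\sum_{m=0}^MI_{v,m}\le\alpha(M+1)$. Put
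$$F_m=\min\Big\{A,\int L_v(\tilde D^{(m)})I_{v,m}\,\mathrm d\varpi\Big\}.$$
The average power is at most $\mathbb EF_0+\mathbb E\{\bar L(D)-A\}_+$, and the second term is at most $\mathbb E\bar L(D)^2/A$.

Under an exchangeable law, all the $F_m$ have the same mean. Hence $\mathbb EF_0\le\mathbb EF_m+2A\delta$. Moreover,
$$F_m\le\int L_v(D)I_{v,m}\,\mathrm d\varpi+\min(A,J_m).$$
Average over $m=0,\dots,M$ and use $\mathbb E\bar L(D)=1$. ∎

The average power is thus at most $\alpha+o(1)$ if $\delta\to0$, $\mathbb E\bar L^2$ is bounded, and $J_m\to0$ in probability uniformly in $m$.

### B.3 Proof of Theorem 5.1

First let $g$ be bounded, and take $L(D)=\prod_i\{1+g(Z_i,X_i)/\sqrt n\}$. Then $\mathbb EL^2\le e^{\|g\|^2}$. By Lemma B.1, it suffices to show that $\log L(\tilde D^{(m)})-\log L(D)\to0$ in probability, uniformly in $m$.

(i) Under either definition of $\Delta_m$, this difference is $O(\Delta_m/\sqrt n)$. For every $\epsilon>0$, Lemma 2.1 gives
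$$\mathbb P(\Delta_m>\epsilon\sqrt n)\le\frac{4\delta_n}{\min(1,\epsilon k/\sqrt n)}\to0 .$$
For a general local alternative, approximate its score $g$ by a bounded centered $g'$. The Hellinger distance between $P_n^n$ and $\{(1+g'/\sqrt n)P\}^n$ is at most $C\|g-g'\|+o(1)$. The conclusion therefore extends to $g$.

(ii) Lemma 2.1 with $k=1$ gives $\mathbb E\Delta_m/n\le2\delta_n$. The difference of log likelihoods equals
$$n^{-1/2}\sum_i\{g(Z_i',Y_i,\tilde X_i)-g(Z_i',Y_i,X_i)\}+O(\Delta_m/n).$$
Given $(X,\tilde X,Z')$, the summands are independent and centered, and at most $\Delta_m$ of them are nonzero. The conditional variance is $O(\Delta_m/n)$, which proves the claim. ∎

### B.4 Proof of Theorem 5.2

Put $\rho=h/\sqrt n$, $\beta=\operatorname{artanh}\rho$ and $w=\sqrt{n/q}\ge1$. Let $n_j$ be the number of observations in interval $j$, and let $R_j=\sum_i\psi_j(X_i)$. Write $\tilde R_j$ for the corresponding sum in a copy. For $\rho<1$,
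$$L_v(D)=(1-\rho^2)^{n/2}\exp\Big(\beta\sum_jv_jR_j\Big).$$
For (i) and (iii), we use Algorithm 1 with the interval label as covariate, $B=2$, and $T_v=n^{-1/2}\sum_jv_jR_j$. Row $j$ is then regular exactly when $|R_j|\le\gamma n_j$.

**Part (i).** Choose $\ell\to\infty$ with $\ell\lambda\to0$, and set $\gamma=\ell/w$. Theorem 2.2 gives $\mathrm d_{\rm exch}\le2\ell\lambda\to0$.

Work under the null, given the $n_j$. For each copy, couple $\tilde R_j$ with an independent sum $R_j^*$ of $n_j$ fair signs, so that the two agree when both $R_j$ and $R_j^*$ are regular. Using $R_j^*$ as the first proposal in rejection sampling achieves this.

The differences $\tilde R_j-R_j^*$ are symmetric and independent over $j$. They have fourth moments $O(n_j^2)$ and are nonzero with probability at most $2/(\gamma^2n_j)$. By the Cauchy–Schwarz inequality,
$$\mathrm{Var}\Big\{n^{-1/2}\sum_jv_j(\tilde R_j-R_j^*)\Big\}\lesssim\frac1{\gamma n}\sum_j\sqrt{n_j}\le\frac1\ell .$$
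The values of $T_v$ on the data and any finite number of copies therefore converge to independent standard normals, along every sequence of $v$. Also, $\log L_v=hT_v-h^2/2+o_p(1)$. Step 3 of Section A.3 now gives the stated power.

**Part (ii).** Apply Lemma B.1 with the uniform prior. Since $h^2\lesssim\lambda\le\sqrt q$, we have $\rho\to0$ and
$$\mathbb E\bar L^2=\mathbb E_{v,v'}(1+\rho^2v^\top v'/q)^n\le\exp\{h^4/(2q)\}=O(1).$$

Fix a copy, and put
$$r_j=\tilde R_j-R_j,\qquad V=\beta^2\sum_j|r_j|\,(|R_j|+|\tilde R_j|).$$
Under the posterior given $D$, the $v_j$ are independent with means $\tanh(\beta R_j)$. The variable $G=\beta\sum_jv_jr_j$ therefore has posterior mean at most $V$ in absolute value. Also, $\beta^2\sum_jr_j^2\le V$. By Jensen's inequality and Hoeffding's lemma,
$$J_m=\bar L(D)\,\mathbb E_{v\mid D}|e^G-1|\le\bar L(D)\,\big(e^{4V}-2e^{-V}+1\big)^{1/2}.$$
It remains to show that $V\to0$ in probability.

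Since $\sum_j|r_j|\le2\Delta_m$, for every $u>0$ we have
$$V\lesssim\frac{h^2}n\Big[uw\Delta_m+\sum_jR_j^2\,1\{|R_j|>uw\}+\sum_j\tilde R_j^2\,1\{|\tilde R_j|>uw\}\Big].$$
Lemma 2.1 gives $\Delta_m=o_p(n/k)$. Since $w\ge1$,
$$\mathbb Ee^{\pm R_j/w}\le\exp[w^2\{\cosh(1/w)-1\}]\le e,$$
so the first sum has mean $O(ne^{-u/2})$. The law of the copy is within $2\delta_n$ of $P^n$, where $\delta_n\to0$ bounds $\mathrm d_{\rm exch}$. The second sum thus obeys the same bound in probability. Hence, uniformly in $m$,
$$V=o_p(h^2u/\lambda)+O_p(h^2e^{-u/2}).$$
Take $u=4\log(e+\lambda)+u_0$. The first term is $o_p(1)$ for each fixed $u_0$. The second is $O_p(e^{-u_0/2})$, with constants that do not depend on $u_0$. Letting $u_0\to\infty$ proves (ii).

**Part (iii).** Choose $\pi$ so that $\pi q$ is an integer, $\pi\lambda\to0$ and $\pi h^2\to\infty$. Then $\pi q\to\infty$. Choose $\ell\to\infty$ with $\ell\pi\lambda\to0$, and set $\gamma=\min(1,\ell/w)$. Apply Algorithm 1 to $\pi q$ randomly selected intervals. Theorem 2.2 gives $\mathrm d_{\rm exch}\le2\ell\pi\lambda\to0$.

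Let $\mathcal A$ be the set of selected regular rows, so that
$$\sqrt n\,\{T_v(D)-T_v(\tilde D)\}=\sum_{j\in\mathcal A}v_jR_j-\sum_{j\in\mathcal A}v_j\tilde R_j .$$
The second sum is centered and has variance at most $\pi n$.

Condition on the selected intervals and the $n_j$. Under $P_v$, the terms $v_jR_j1\{|R_j|\le\gamma n_j\}$ are independent. Since $\rho w\le1$, their variances have expected sum $O(\pi n)$. Their means are nonnegative, because
$$\mathbb E\big(v_jR_j\,\big|\,|R_j|,n_j\big)=|R_j|\tanh(\beta|R_j|).$$

Suppose $w^2/2\le n_j\le2w^2$. Then $\mathbb ER_j^2\ge w^2/2$ and $\mathbb ER_j^4\lesssim w^4$. By the Paley–Zygmund inequality, $|R_j|\ge w/2$ with probability bounded away from zero. The row is irregular with probability $O(\ell^{-2})$. The mean of its term is therefore at least $c\rho w^2$ for some constant $c>0$.

Each $n_j$ lies in this range with probability bounded away from zero. The $n_j$ are asymptotically pairwise independent because $q\to\infty$. By Chebyshev's inequality, a fixed positive fraction of the selected rows lie in this range with probability tending to one.

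It follows that
$$\sqrt n\,\{T_v(D)-T_v(\tilde D)\}\ge c'\pi h\sqrt n-O_p(\sqrt{\pi n})$$
with probability tending to one, for some $c'>0$. Since $\pi h^2\to\infty$, the difference is positive with probability tending to one, uniformly in $v$. As $M\to\infty$, the p-value tends to zero in mean, which proves (iii). ∎
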